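# WHAT IN-CONTEXT LEARNING MODELS COMPUTE EXACTLY: FROM TYPICAL META-LEARNERS TO PIECEWISE RATIONAL LEARNING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which learning algorithms an in-context learning (ICL) model can perform with zero error. The model is the transformer with $L_1$-normalized attention and finite ReLU feed-forward networks, previously compared with gradient-based, metric-based and amortization-based meta-learners. On prompts of bounded length, it performs a learner exactly if and only if the learner is permutation invariant, piecewise rational and of linear growth. One head, affine feed-forward maps and an absolute constant number of extra token coordinates always suffice. We also characterize the learners that one transformer performs at all context lengths. Every learner of linear growth built from arithmetic, comparisons, and sums and maxima over the examples is among them. It needs only the same constant extra width, however many parameters it has. Finally, we show that $T$ gradient steps need depth $\Theta(T)$, and that sums over examples cannot be replaced by arbitrary sums over pairs.

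## 1 INTRODUCTION

A large language model can solve a new task from a few labeled examples in its prompt (Brown et al., 2020). A model with this ability, called in-context learning (ICL), acts as a learning algorithm: it turns a dataset and a query into a prediction. Its expressiveness is therefore measured by the learning algorithms it can perform.

The paper *Advantages, Risks and Insights from Comparing In-Context Learning Models with Typical Meta-Learners* (Anonymous; see also Wu et al., 2025), called the source paper below, studies this for attention normalized in $L_1$. Its Theorems 3.1–3.4 state that a transformer can equal each of four typical meta-learners. These equalities are understood up to the approximation error of the feed-forward networks, and in one case up to a query-dependent factor. The gradient-based case is referred to earlier work.

More general approximation results are known. Furuya et al. (2025; 2026) approximate continuous functions of the empirical measure of the prompt by softmax transformers, uniformly in the context length. Two of the four meta-learners generally fall outside that class. A single example among $n$ can determine a class prototype, and the gradient of a ReLU network jumps when an example crosses a kink. For exact representation, the closest result is that of Lai et al. (2024). They show that ReLU-attention transformers of fixed input length are splines, and prove the converse assuming the Pierce–Birkhoff conjecture. This leaves the question:

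*Which learning algorithms does a finite ICL model perform exactly?*

We answer it, unconditionally, for the source paper's architecture. Earlier work and borrowed ideas are reviewed in Appendix A. The contributions are as follows.

- We give necessary and sufficient conditions for exact expressiveness, both at bounded context length and at all lengths simultaneously. Inputs may be unbounded and learners may be discontinuous.
- We show that the typical meta-learners, including multi-step gradient descent on ReLU networks, need no feed-forward nonlinearity and only a constant number of extra coordinates. The constant does not depend on the learner, the dimensions or the context length.
- We prove that our general depth bound is optimal up to a constant factor. We also exhibit a learner that can be approximated at all lengths, and performed exactly at each bounded length, but not performed exactly at all lengths.

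## 2 PRELIMINARIES: LEARNERS AND PROGRAMS

A *prompt* $p$ consists of a query $x^{(0)}\in\mathbb R^d$ and $n\ge1$ examples $z^{(i)}=(x^{(i)},y^{(i)})\in\mathbb R^d\times\mathbb R^e$. Put $m=d+e$ and $z^{(0)}=(x^{(0)},0)$. A *learner* on a set $X$ of prompts is a map $g:X\to\mathbb R^e$. It is *permutation invariant* if it ignores the order of the examples. It has *linear growth* if, for some constant $K$,

$$\|g(p)\|_\infty\le K\,B(p)\quad(p\in X),\qquad B(p):=1+\sum_{k=1}^m\max_{0\le i\le n}|z^{(i)}_k|.$$

Throughout, $t/0=0$ and $\operatorname{sgn}0=0$. We write $q_i=\mathbf 1[i=0]$ and $s_i=1-q_i$.

### 2.1 In-Context Learning with Transformer

A transformer of width $W$ starts from the columns $Z_i=(z^{(i)},q_i,0,\dots,0)\in\mathbb R^W$ for $0\le i\le n$. Each of its $M$ layers updates all columns by

$$Z_j\leftarrow Z_j+\sigma\!\left(\frac{\sum_{i=0}^n a_{ij}PZ_i}{\sum_{i=0}^n|a_{ij}|}\right),\qquad a_{ij}=Z_i^\top QZ_j. \tag{1}$$

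Each layer has its own matrices $P,Q$ and finite ReLU network $\sigma$. The output is a linear function of the final $Z_0$. There is no positional encoding or mask. This is the layer in equations (11) and (16) of the source paper, including its convention for a zero denominator. That paper's $C$-class setting with one-hot labels has $e=C$ and $W=d+2C$.

The transformer *performs* $g$ if its output equals $g(p)$ for every $p\in X$. We call it *plain* if every $\sigma$ is affine and every $P$ has rank at most one.

### 2.2 Typical Meta-Learning

The four typical meta-learners (Finn et al., 2017; Vinyals et al., 2016; Snell et al., 2017; Garnelo et al., 2018) are

$$
\begin{aligned}
g_{\rm gd}&=h\Big(x^{(0)};\theta-\sum_{i=1}^nG(\theta,z^{(i)})\Big),&
g_{\rm sim}&=\frac1n\sum_{i=1}^n d_\theta(x^{(i)},x^{(0)})\,y^{(i)},\\
g_{\rm prt}&=\big(d_\theta(\bar x_c,x^{(0)})\big)_{c=1}^C,&
g_{\rm am}&=f_\theta\Big(x^{(0)},\frac1n\sum_{i=1}^n\phi(z^{(i)})\Big).
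\end{aligned}\tag{2}
$$

Here $G$ is the gradient of the loss of $h$ on one example, and $\bar x_c$ is the mean input of class $c$. The map $\phi$ is an encoder, taken to be the identity in the source paper. We also allow $g_{\rm gd}$ to take $T$ steps, with any step sizes and with summed or averaged gradients.

### 2.3 Piecewise Rational Learners and Programs

A function $f:\mathbb R^r\to\mathbb R$ is *piecewise rational* if there are real polynomials $\pi_l,U_\epsilon,V_\epsilon$ with

$$f=\sum_{\epsilon\in\{-1,0,1\}^a}\ \prod_{l=1}^a\mathbf 1[\operatorname{sgn}\pi_l=\epsilon_l]\ \frac{U_\epsilon}{V_\epsilon}. \tag{3}$$

Equivalently, $f$ is rational on each part of a finite semialgebraic partition. These functions are closed under arithmetic, $\operatorname{sgn}$, $\max$ and composition. Examples are ReLU networks, inner products and squared distances of ReLU features, and back-propagated gradients of ReLU networks under squared or hinge loss. A learner is piecewise rational if, for each $n$, its coordinates agree on $X$ with such functions of the prompt.

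To treat all $n$ at once we use *programs*. A *register* is a vector $u=(u_0,\dots,u_n)$ with one real entry per token. A program is a finite list, independent of $n$, of the following instructions.

1. **Load:** form the register $z_k=(z_k^{(i)})_i$, the register $q$, or a real constant.
2. **Local:** form $u+v$, $uv$, $u/v$ or $\operatorname{sgn}u$ entrywise.
3. **Pool:** form $\operatorname{sum}(u)$ or $\max(u)$, whose entries all equal $\sum_{i=0}^nu_i$ or $\max_iu_i$.
4. **Pair:** form the register with entries $\sum_{i=1}^n\big|\sum_{t=1}^ru^t_iv^t_j\big|$, for $0\le j\le n$.
5. **Output:** declare $u_0$ to be the $k$-th output coordinate, once for each $k\le e$.

The *size* is the number of instructions, where a pair instruction counts $r$ times. A *pooling program* has no pair instruction.

## 3 EXACT EXPRESSIVENESS OF ICL WITH TRANSFORMER

This section shows that **growth, symmetry and algebraic form completely determine what the ICL model performs**. Below, $\kappa$ and all implied constants are absolute.

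**Theorem 3.1 (bounded length).** *Let $X$ be a set of prompts with at most $N$ examples, closed under reordering the examples. For a learner $g$ on $X$, the following are equivalent.*

*(a) Some transformer performs $g$.*

*(b) $g$ is permutation invariant, piecewise rational and of linear growth.*

*(c) Some plain transformer of width $m+\kappa$ performs $g$.*

**Theorem 3.2 (all lengths).** *Let $X$ be any set of prompts. Some transformer performs $g$ on $X$ if and only if $g$ has linear growth and is computed on $X$ by a program. For a program of size $S$, a plain transformer of depth $O(S+m)$ and width $m+O(S)$ suffices.*

**Theorem 3.3 (all lengths, constant extra width).** *On any set of prompts, every learner of linear growth that is computed by a pooling program is performed by a plain transformer of width $m+\kappa$.*

For $C\ge\kappa$ classes, width $m+\kappa$ fits within the source paper's $d+2C$. For fewer classes, fewer than $\kappa$ zero coordinates are appended.

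**Corollary 3.4 (typical meta-learners).** *Let $g$ be a learner in (2) whose ingredients $h,G,d_\theta,f_\theta,\phi$ are piecewise rational.*

*(i) A transformer performs $g$ on $X$ if and only if $g$ has linear growth on $X$.*

*(ii) A transformer performs $g/(1+\|g\|_\infty)$ on all prompts of all lengths. This vector determines $g$ and predicts the same class.*

*In both cases the transformer can be plain and of width $m+\kappa$.*

The growth condition in (i) holds for $g_{\rm sim}$, $g_{\rm prt}$, $g_{\rm am}$ and averaged $g_{\rm gd}$ when the tokens are bounded and the ingredients are bounded on bounded sets. It can fail for summed gradients. One step of scalar linear regression from $\theta=0$ outputs $n$ on the all-ones prompt, so no finite transformer performs it at all lengths.

**Corollary 3.5 (classifiers).** *Consider $C$-class prompts with at most $N$ examples. A decision rule is the $\arg\max$ of a transformer, with ties broken by index, if and only if it is permutation invariant and semialgebraic. A plain transformer of width $m+\kappa$ suffices.*

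By the Tarski–Seidenberg theorem, this covers every invariant rule defined by a first-order formula over the reals. One example is to return the least class predicted by some global minimizer of the squared training loss of a ReLU network, with weights in a closed bounded box.

**Corollary 3.6 (universal approximation).** *Let $\Omega_0\subset\mathbb R^d$ and $\Omega\subset\mathbb R^m$ be compact. Let $F:\Omega_0\times\mathcal P(\Omega)\to\mathbb R^e$ be continuous, where the probability measures $\mathcal P(\Omega)$ carry the weak topology. For every $\varepsilon>0$, one plain transformer of width $m+\kappa$ is within $\varepsilon$ of $F(x^{(0)},\frac1n\sum_{i=1}^n\delta_{z^{(i)}})$ on all such prompts of all lengths.*

**Proof Sketch.** The constructions use three tools.

1. *Exact arithmetic from the normalization.* We give the query the same total attention weight as all examples together. One layer then computes $u/(|u|+|v|)$ in every token, for every $n$. This single operation yields signs, quotients and products.
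2. *Bounded codes.* A layer enlarges its input by at most a constant factor, which forces linear growth. We store each value $u$ as $u/(1+|u|)$. The scale of the output is recovered from the largest entries of the prompt, which attention locates exactly.
3. *Examples as memory.* A learner may pool many more numbers than one token can hold. If there are many distinct examples, each pooled number is stored in a different one. If there are few, the learner is a piecewise rational function of those examples and their multiplicities, and it can be evaluated one monomial at a time.

Full proofs are in Appendix B.

## 4 EXACT EXPRESSIVENESS HAS SHARP LIMITS

### 4.1 ICL Needs Depth Linear in the Number of Gradient Steps

Take $d=e=1$, the two-layer linear network $h(x;a,b)=abx$ and the loss $\frac12(h-y)^2$. Let $g_T$ take $T$ gradient steps of size $1/4$ from $a=b=1$.

**Theorem 4.1.** *On the prompts with $n=1$, $x^{(0)}=x^{(1)}=1$ and $y^{(1)}\in[0,1]$, the least depth of a transformer performing $g_T$ is $\Theta(T)$. At any width it is at least $(T-1)\log_53$.*

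Since $g_T$ has a program of size $O(T)$, the dependence on $S$ in the depth bound of Theorem 3.2 is optimal.

### 4.2 ICL Cannot Perform Arbitrary Sums over Pairs

For $d=e=1$, consider the alignment of the labels with the Cauchy kernel:

$$g_{\rm al}(p)=\frac1{n^2}\sum_{i,j=1}^n\frac{y^{(i)}y^{(j)}}{1+(x^{(i)}-x^{(j)})^2}.$$

**Theorem 4.2.** *Let $n$ be even. If a transformer of depth $M$ and width $W$ performs $g_{\rm al}$ on all prompts with $n$ examples and entries in $[-1,1]$, then $MW^2\ge\frac1{36}\log_2n$.*

On prompts with entries in $[-1,1]$, Theorem 3.1 performs $g_{\rm al}$ up to any given length, and Corollary 3.6 approximates it at all lengths. No single transformer performs it at all lengths. Both lower bounds are proved in Appendix C.

## 5 CONCLUSION, LIMITATIONS AND DISCUSSION

With piecewise rational ingredients, the four typical meta-learners belong to a much larger class that the ICL model performs exactly, subject only to a necessary growth condition. We have characterized the model's expressiveness at bounded and at unbounded context length. The feed-forward nonlinearity adds nothing to it.

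The results concern $L_1$-normalized attention in exact real arithmetic, and they use the zero-denominator convention. They make no claim about softmax attention, rounding errors or training. The narrow constructions can be very deep, and we have not minimized $\kappa$. Ingredients such as $\exp$ and square roots are not piecewise rational. Remark B.4 handles them under the source paper's idealization of the feed-forward maps. It remains open whether constant extra width also suffices for programs with pair instructions.

## REFERENCES

E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, and D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. *ICLR*, 2023.

Anonymous. Advantages, risks and insights from comparing in-context learning models with typical meta-learners. Manuscript under double-blind review.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

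Y. Bai, F. Chen, H. Wang, C. Xiong, and S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21:54–58, 1992.

T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

L. Ehrmuth and L. Strieker. Average attention transformers and arithmetic circuits. arXiv:2605.04683, 2026.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

T. Furuya, M. V. de Hoop, and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025. arXiv:2408.01367.

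T. Furuya, M. V. de Hoop, and G. Peyré. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.

M. Garnelo et al. Conditional neural processes. *ICML*, 2018.

Z. Lai, L.-H. Lim, and Y. Liu. Attention is a smoothed cubic spline. arXiv:2408.09624, 2024.

C. Michaux. Une remarque à propos des machines sur $\mathbb R$ introduites par Blum, Shub et Smale. *C. R. Acad. Sci. Paris*, 309:435–437, 1989.

B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

J. Snell, K. Swersky, and R. Zemel. Prototypical networks for few-shot learning. *NeurIPS*, 2017.

V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik*, 20:238–251, 1973.

O. Vinyals et al. Matching networks for one shot learning. *NeurIPS*, 2016.

J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

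Z. Wang, B. Jiang, and S. Li. In-context learning on function classes unveiled for transformers. *ICML*, 2024.

G. Weiss, Y. Goldberg, and E. Yahav. Thinking like transformers. *ICML*, 2021.

S. Wu, Y. Wang, and Q. Yao. Why in-context learning models are good few-shot learners? *ICLR*, 2025.

## A RELATED WORKS

The architecture and the four target learners come from the source paper. Von Oswald et al. (2023) implement gradient descent for linear regression exactly with linear attention. Bai et al. (2023) and Wang et al. (2024) approximate gradient descent on neural networks. Furuya et al. (2025) prove the softmax counterpart of Corollary 3.6, using nonlinear feed-forward maps and one head per output coordinate. Furuya et al. (2026) characterize the uniform closure of causal transformers on regular sequences. Our theorems describe the set of performed learners itself, for a different normalization.

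Theorem 3.1 is an analogue of the identification of ReLU networks with continuous piecewise affine maps (Arora et al., 2018), and of the conditional theorem of Lai et al. (2024). Ehrmuth and Strieker (2026) relate transformers to arithmetic circuits, but their feed-forward modules are themselves arithmetic circuits. Here all nonlinear arithmetic comes from attention.

Several ideas in the proofs are borrowed.

- Describing transformers by token-wise programs, and counting through attention to a distinguished token, follow Weiss et al. (2021).
- Akyürek et al. (2023) compile learners from arithmetic primitives.
- Computation with few real registers goes back to Michaux (1989) and Ben-Or and Cleve (1992). Furuya et al. (2025) evaluate polynomials monomial by monomial to keep the width fixed.
- Theorem 4.2 applies the method of Strassen (1973) and Baur and Strassen (1983). Saha et al. (2026) use the Baur–Strassen theorem for a different purpose, to bound from below the cost of evaluating transformers.

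## B PROOF OF THE EXACT EXPRESSIVENESS OF ICL

### B.1 Detailed Settings

Programs may overwrite registers. The prompt is read-only and does not count toward the number of registers. We freely use subtraction and the abbreviations

$$|u|=u\operatorname{sgn}u,\qquad \mathbf 1[u=v]=1-\operatorname{sgn}(u-v)^2.$$

All the positive results reduce to the next lemma, proved in Section B.6.

**Lemma B.1 (compilation).** *Let a program of size $S$ use $R$ registers and compute $g$, and let $K>0$. There is a plain transformer of depth $O(S+m)$ that outputs $g(p)$ on every prompt with $\|g(p)\|_\infty\le KB(p)$. Its width is $m+R+O(1)$ for a pooling program, and at most $m+R+2S+O(1)$ in general.*

Two further lemmas keep $R$ bounded. Both use only load, local and pool instructions.

**Lemma B.2 (evaluation).** *Suppose each of the registers $v^1,\dots,v^r$ can be produced on demand using $c$ scratch registers. If $f$ is piecewise rational, then $f(v^1,\dots,v^r)$ can be computed entrywise with $c+O(1)$ scratch registers, whatever $f$ and $r$ are.*

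*Proof.* To evaluate a polynomial, keep a running sum and the current monomial, and produce each factor when it is needed. To evaluate (3), also keep the sum over $\epsilon$, the current product of indicators and the current numerator. ∎

Let $\zeta_1>\dots>\zeta_\nu$ be the distinct examples in lexicographic order, with multiplicities $n_1,\dots,n_\nu$. Put $n_t=0$ and $\zeta_t=0$ for $t>\nu$.

**Lemma B.3 (numbering).** *For each $H$, a program with $O(1)$ registers computes a register $\mathrm{id}$ such that $\mathrm{id}_i=t$ if $i\ge1$ and $z^{(i)}=\zeta_t$ with $t\le\min(\nu,H)$, and $\mathrm{id}_i=0$ otherwise. Afterwards each $n_t$, each coordinate of $\zeta_t$ (for $t\le H$) and each coordinate of $z^{(0)}$ can be produced with $O(1)$ scratch registers.*

*Proof.* Start with $\mathrm{id}=0$. For $t=1,\dots,H$, set $a\leftarrow s\,\mathbf 1[\mathrm{id}=0]$. Then for $k=1,\dots,m$ execute

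$$w\leftarrow a\,\big(z_k+1+\max(|z_k|)\big),\qquad a\leftarrow a\,\mathbf 1[w=\max(w)].$$

End round $t$ with $\mathrm{id}\leftarrow\mathrm{id}+ta$.

The register $w$ is positive where $a=1$ and zero elsewhere. So each inner step keeps precisely the active examples with the largest $k$-th coordinate. Round $t$ therefore marks the copies of $\zeta_t$, or nothing if $t>\nu$. Finally,

$$n_t=\operatorname{sum}(\mathbf 1[\mathrm{id}=t]),\qquad \zeta_{t,k}=\operatorname{sum}(\mathbf 1[\mathrm{id}=t]\,z_k)/n_t,\qquad z_k^{(0)}=\operatorname{sum}(qz_k).\qquad∎$$

### B.2 ICL Performs Exactly the Programs of Linear Growth

*Proof of Theorem 3.2.* Sufficiency and the size bounds follow from Lemma B.1, since $R\le S$.

Conversely, fix a transformer. The argument of $\sigma$ in (1) is a combination of the vectors $PZ_i$ whose coefficients have absolute sum at most one. Also, $\sigma$ is globally Lipschitz. Each layer thus multiplies $1+\max_i\|Z_i\|_\infty$ by at most a constant independent of $n$. This gives linear growth.

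To obtain a program, keep each row of $Z$ in a register. The numerator in (1) equals $P(\sum_iZ_iZ_i^\top)QZ_j$, so local instructions and sums compute it. The terms $i\ge1$ of the denominator form one pair instruction. The term $i=0$ is local once $Z_0$ has been broadcast by sums against $q$. The division and $\sigma$ are local, because $\operatorname{ReLU}(u)=(u+|u|)/2$. ∎

### B.3 ICL Can Perform Piecewise Rational Algorithms

*Proof of Theorem 3.1.* The implication (c)⇒(a) is immediate.

Assume (a). Layer (1) commutes with permutations of the example columns, so $g$ is invariant. By Theorem 3.2, $g$ has linear growth and is computed by a program. For fixed $n$, every instruction is piecewise rational in the entries of its arguments. This proves (b).

Assume (b), and apply Lemma B.3 with $H=N$. There are finitely many possible vectors $(n_1,\dots,n_N)$. For each of them, invariance lets us evaluate $g$ on the sorted prompt, where it is a piecewise rational function of $z^{(0)},\zeta_1,\dots,\zeta_N$. Multiply that function by the indicator of the multiplicity vector, and add over all vectors.

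Each output coordinate is now one piecewise rational function of the quantities in Lemma B.3. Evaluate and output the coordinates one at a time by Lemma B.2. This is a pooling program with $O(1)$ registers, so Lemma B.1 gives (c). ∎

### B.4 ICL Can Perform Pooling Programs with Constant Extra Width

*Proof of Theorem 3.3.* By Lemma B.1, it suffices to find an equivalent pooling program with $O(1)$ registers.

Let the pool instructions of the given program produce the numbers $\gamma_1,\dots,\gamma_H$, in this order. We may assume $H\ge1$. Unrolling the local instructions gives piecewise rational functions $f_t$ and $F_k$, independent of $n$, with two properties:

- $\gamma_t$ is the sum or the maximum of $f_t(z^{(i)},q_i,\gamma_1,\dots,\gamma_{t-1})$ over $0\le i\le n$;
- the $k$-th output is $F_k(z^{(0)},\gamma_1,\dots,\gamma_H)$.

Apply Lemma B.3 with this $H$.

*Many distinct examples.* Introduce one register $\mathrm{mem}$, initially zero. Reading cell $l$ means computing

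$$\tilde\gamma_l=\operatorname{sum}(\mathbf 1[\mathrm{id}=l]\,\mathrm{mem})/n_l,$$

which takes $O(1)$ scratch registers. For $t=1,\dots,H$, do the following.

1. Evaluate $f_t(z^{(i)},q_i,\tilde\gamma_1,\dots,\tilde\gamma_{t-1})$ entrywise by Lemma B.2.
2. Apply the $t$-th pool instruction, obtaining a number $\gamma$.
3. Set $\mathrm{mem}\leftarrow\mathrm{mem}+\gamma\,\mathbf 1[\mathrm{id}=t]$.

If $\nu\ge H$, the $H$ groups $\{i:\mathrm{id}_i=t\}$ are disjoint and nonempty. Induction on $t$ then gives $\tilde\gamma_t=\gamma_t$. If $\nu<H$, the procedure is still defined, because every instruction is total, and we will discard its result.

*Few distinct examples.* Fix a value $\nu=l<H$. If the $t$-th pool instruction is a sum, then

$$\gamma_t=f_t(z^{(0)},1,\gamma_{<t})+\sum_{j=1}^{l}n_j\,f_t(\zeta_j,0,\gamma_{<t}).$$

If it is a maximum, $\gamma_t$ is the largest of these $l+1$ values of $f_t$. By induction, every $\gamma_t$ is a piecewise rational function of $(z^{(0)},\zeta_1,\dots,\zeta_l,n_1,\dots,n_l)$. The multiplicities enter as real variables, so one function serves all $n$. Hence the $k$-th output is a piecewise rational function $F_{k,l}$ of these variables.

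*Combining the cases.* Put $\nu'=\sum_{t\le H}\operatorname{sgn}n_t=\min(\nu,H)$. On every prompt, the $k$-th output equals

$$\mathbf 1[\nu'=H]\,F_k(z^{(0)},\tilde\gamma_1,\dots,\tilde\gamma_H)+\sum_{l=1}^{H-1}\mathbf 1[\nu'=l]\,F_{k,l}.$$

This is a piecewise rational function of quantities that can be produced on demand. Evaluate and output it by Lemma B.2, for one $k$ at a time. Only $\mathrm{id}$ and $\mathrm{mem}$ persist between evaluations, and no call of Lemma B.2 occurs inside another. So the number of registers is an absolute constant. ∎

### B.5 ICL Can Perform Typical Meta-Learners, Classifiers and Approximations

*Proof of Corollary 3.4.* By (3), each ingredient can be evaluated with constants and local instructions. We have $n=\operatorname{sum}(s)$, and $\operatorname{sum}(qz_k)$ broadcasts the query. A sum of $u$ over the examples is $\operatorname{sum}(su)$, and $\bar x_c=\operatorname{sum}(y_cx)/\operatorname{sum}(y_c)$ coordinatewise. For $g_{\rm gd}$, keep each parameter in a register with equal entries and update it by one such sum per step.

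Thus $g$ is computed by a pooling program, and so is the bounded learner $g/(1+\|g\|_\infty)$. Apply Theorems 3.2 and 3.3. ∎

*Proof of Corollary 3.5.* The $\arg\max$ of an invariant piecewise rational map is invariant and semialgebraic. Conversely, the one-hot encoding of an invariant semialgebraic rule is bounded and constant on each of finitely many semialgebraic sets. Apply Theorem 3.1 in both directions. ∎

*Proof of Corollary 3.6.* The coordinates of the query and the polynomial moments of the measure separate the points of the compact space $\Omega_0\times\mathcal P(\Omega)$. By the Stone–Weierstrass theorem, $F$ is uniformly within $\varepsilon$ of a polynomial map in finitely many of them. That map is bounded and is computed by a pooling program. Apply Theorem 3.3. ∎

### B.6 From Instructions to Transformer Layers

*Proof of Lemma B.1.* Choose scores $a_{ij}$ bilinear in columns $i$ and $j$, and a *value* $w$ that is a linear combination of rows. One plain layer computes

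$$A_j=\frac{\sum_ia_{ij}w_i}{\sum_i|a_{ij}|}$$

and adds an affine function of $A_j$ to entry $j$ of a chosen row. We use only such layers. Intermediate results are written to rows that are currently zero.

**Step 1: balancing the query against the examples.** A bias writes the constant row $1$, so $s=1-q$ becomes a linear combination of rows. Scores $a_{ij}=q_j$ with value $s$ produce the row $\alpha=qn/(n+1)$. Scores $a_{ij}=s_j$ with value $q$ produce $\beta=s/(n+1)$.

The rows $\alpha$ and $\beta$ are nonnegative, have disjoint supports, and both sum to $n/(n+1)$. Let $u,v$ be linear combinations of rows, and let the value $w$ vanish on the examples. Then the scores $a_{ij}=\alpha_iu_j+\beta_iv_j$ give

$$A_j=w_0\,\rho(u_j,v_j),\qquad \rho(u,v):=\frac{u}{|u|+|v|}. \tag{4}$$

With $w=q$, one layer computes $\rho(u,v)$ entrywise.

**Step 2: bounded arithmetic.** We have $\operatorname{sgn}u=\rho(u,0)$. If $|u|\le L$ for a constant $L>0$, then

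$$u=L\big(2\rho(L+u,L-u)-1\big).$$

So one layer can copy a bounded combination of rows, or clear a bounded row. If $|u|\le v$ entrywise, then

$$u/v=\rho(v+u,v-u)-\rho(v-u,v+u). \tag{5}$$

For $|u|,|v|\le1$, two uses of (5) give first $t=1/(2+v)\in[1/3,1]$ and then $(u/3)/t=u(2+v)/3$. Tripling and subtracting $2u$ gives $uv$. In particular, $|u|=u\operatorname{sgn}u$ is available.

**Step 3: load and local instructions.** Store each program register $u$ in one row as its *code* $\hat u=u/(1+|u|)$. Put $u'=1-|\hat u|>0$, so that $u=\hat u/u'$. For $b>0$, the code of $a/b$ is $\rho(a,b)$. Consequently

$$
\begin{aligned}
\widehat{u+v}&=\rho(\hat uv'+\hat vu',\,u'v'),&
\widehat{uv}&=\rho(\hat u\hat v,\,u'v'),\\
\widehat{u/v}&=\rho(\hat uv'\operatorname{sgn}\hat v,\,u'|\hat v|),&
\widehat{\operatorname{sgn}u}&=\tfrac12\operatorname{sgn}\hat u.
\end{aligned}
$$

The quotient formula gives $0$ when $v=0$, as required. All factors lie in $[-1,1]$, so Step 2 computes the products.

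Any row $w$ is *encoded* by $\rho(w,1)$, which implements the loads. When a label coordinate is loaded, we multiply its code by $s$, because Step 7 changes the query's label entries. A register with $|u|\le1$ satisfies $|\hat u|\le u'$, so (5) *decodes* it.

**Step 4: maxima.** The coding map is increasing, so it suffices to compute the maximum of the row $w=\hat u$. Scores $w_j-w_i$ with value $1$ give

$$A_j=\frac{\sum_i(w_j-w_i)}{\sum_i|w_j-w_i|}.$$

Put $\mu=1-\operatorname{sgn}(1-A)$. If $w$ is not constant, then $A_j=1$ exactly at its maximal entries, and $\mu$ is their indicator. If $w$ is constant, then $\mu=0$.

Broadcast $w_0$ to a row, using scores $q_i$ and value $w$. In both cases, scores $\mu_i$ with value $w-w_0$ return $\max_iw_i-w_0$. Add $w_0$.

**Step 5: sums.** By Steps 3 and 4, compute the codes of $\Lambda=1+\max(|u|)$ and of $u/\Lambda$, and decode the latter. Constant scores with the values $u/\Lambda$ and $q$ give the rows

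$$\frac{\sum_iu_i}{(n+1)\Lambda}\qquad\text{and}\qquad\frac1{n+1}.$$

Encode both, divide the first by the second, and multiply by $\Lambda$ using Step 3.

**Step 6: pair instructions.** Compute the code of $\Lambda=1+\sum_t\big(\max(|u^t|)+\max(|v^t|)\big)$. Decode the registers $su^t/\Lambda$ and $v^t/\Lambda$ into $2r$ rows. The scores $a_{ij}=q_i+\Lambda^{-2}s_i\sum_tu_i^tv_j^t$ with value $q$ give

$$A_j=\Big(1+\Lambda^{-2}\sum_{i=1}^n\Big|\sum_tu_i^tv_j^t\Big|\Big)^{-1}.$$

Encode $A$ and compute the code of $\Lambda^2(1/A-1)$. This takes $O(r)$ layers.

**Step 7: outputs.** Before running the program, compute the code of $B=B(p)$ by Steps 3 and 4. Also build an uncoded row $b=Bq$, as follows.

Start from $b=q$. For each $k$, compute and decode

$$\mu=\operatorname{sgn}(z_k)\,\mathbf 1\big[\,|z_k|=\max(|z_k|)\,\big].$$

Scores $\mu_iq_j$ with the raw row $z_k$ as value return $\max_i|z_k^{(i)}|$ at the query and zero elsewhere. This also holds when $z_k=0$. Add the result to $b$. The whole preparation takes $O(m)$ layers.

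To output $u$ as coordinate $k$, compute and decode

$$t=q\cdot\operatorname{clip}\big(u/(KB)\big),\qquad \operatorname{clip}(v)=\tfrac12\big(|v+1|-|v-1|\big).$$

Formula (4), with arguments $t$ and $1-|t|$ and value $b$, returns $Bt$. Add $KBt$ to the $k$-th label row. The examples are unchanged. The query's entry was zero, and it becomes $u_0$ whenever $|u_0|\le KB$. The readout returns the label entries of the query.

**Counting.** Each instruction other than a pair instruction takes an absolute constant number of layers and scratch rows. Every scratch row is bounded by an absolute constant, so Step 2 clears it for reuse. To overwrite a register, compute the result in a scratch row, clear the target and copy.

The persistent rows are the $m$ input rows, the $R$ codes, and $q,1,\alpha,\beta,b,\hat B$. Pair instructions need at most $2S$ further rows. No weight depends on $n$. ∎

**Remark B.4 (idealized feed-forward maps).** The source paper treats $\sigma$ as an arbitrary measurable map. Under that convention, any measurable $\psi:\mathbb R\to\mathbb R$ may be added as a local instruction. Indeed, one layer passes $\rho(1+\hat u,1-\hat u)=(1+\hat u)/2$ to $\sigma$, which can return $\widehat{\psi(u)}$. In the same way, $\sigma$ can decode $qu$ without any growth condition. The depth and width bounds of Theorem 3.2 then apply, at all lengths, to every learner in (2) assembled from arithmetic and univariate functions. This includes cross-entropy losses and unsquared distances.

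## C PROOF OF THE LIMITS OF EXACT EXPRESSIVENESS

A real rational function on an open ball is either identically zero or has constant nonzero sign on a smaller ball. Apply this successively to all scores and all ReLU inputs of a transformer. We obtain a ball of inputs on which every score has constant sign and each $\sigma$ acts on each column as a fixed affine map.

### C.1 Depth for Gradient Steps

*Proof of Theorem 4.1.* Write $y=y^{(1)}$. The two parameters stay equal and satisfy

$$a_0=1,\qquad a_{t+1}=a_t-\tfrac14a_t(a_t^2-y).$$

For $y\in[0,1]$ this map is increasing on $[0,1]$ and sends that interval into itself. So $g_T=a_T^2\in[0,1]$, and Theorem 3.2 gives depth $O(T)$. As polynomials in $y$, we have $\deg a_1=1$ and $\deg a_{t+1}=3\deg a_t$ for $t\ge1$. Hence $\deg g_T=2\cdot3^{T-1}$.

Restrict $y$ to an interval as above. Suppose that before some layer $Z=U/w$, where $w$ and the entries of $U$ are polynomials of degree at most $\Delta$. Initially $\Delta=1$. Let $E=U^\top QU$ and $\omega_j=|E_{0j}|+|E_{1j}|$. On the interval, $\omega_j$ is a polynomial of degree at most $2\Delta$. If it is identically zero, then so is column $j$ of $E$, and we replace $\omega_j$ by $1$.

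The argument of $\sigma$ in column $j$ is $PUE_{\cdot j}/(w\omega_j)$. After the layer, all entries therefore have the common denominator $w\omega_0\omega_1$, and all degrees are at most $5\Delta$.

The output is thus a ratio of polynomials of degree at most $5^M$. It equals the polynomial $g_T$, so $5^M\ge2\cdot3^{T-1}$. ∎

### C.2 Sums over Pairs

For rational functions over $\mathbb C$, let $L$ be the least number of multiplications and divisions needed to compute them, where linear combinations and constants are free. We use two classical results (see Bürgisser et al., 1997, Chapters 7 and 8).

- **Baur and Strassen (1983):** $L(\nabla F)\le3L(F)$.
- **Strassen (1973):** for a rational map $\Phi$, the Zariski closure of its graph has degree at most $2^{L(\Phi)}$. By Bézout's inequality, the intersection of the graph with an affine subspace therefore has at most $2^{L(\Phi)}$ isolated points.

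*Proof of Theorem 4.2.* Fix the query at $0$, and write $x_i,y_i$ for the example coordinates. Put $F=n^2g_{\rm al}$.

Restrict to a ball on which the scores have constant signs $\epsilon_{ij}$ and the feed-forward maps are affine. There the argument of $\sigma$ in column $j$ is either identically zero or equal to

$$\frac{P\big(\sum_iZ_iZ_i^\top\big)QZ_j}{\big(\sum_i\epsilon_{ij}Z_i\big)^\top QZ_j}.$$

One layer thus costs at most $(2W^2+2W)(n+1)\le6W^2n$ operations. Rational functions that agree on a ball are identical, so $L(F)\le6MW^2n$.

For the lower bound, put $r=n/2$ and

$$f(t)=\sum_{i=1}^r\frac1{1+(t-i)^2}.$$

This rational function has exactly $n$ poles, all simple, and vanishes at infinity. So $f(t)=c$ has $n$ distinct complex solutions for all but finitely many $c$. We can also choose $c$ so that no two solutions differ by $\sqrt{-1}$. Otherwise $f(t+\sqrt{-1})=f(t)$ would hold for infinitely many $t$, and a nonconstant rational function cannot be periodic.

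Intersect the graph of $\nabla F$ with the affine subspace given by

$$x_i=i,\ \ y_i=1\quad(i\le r),\qquad\qquad y_j=0,\ \ \partial F/\partial y_j=2c\quad(j>r),$$

where the partial derivatives are coordinates of the graph. Under the other conditions, $\partial F/\partial y_j=2f(x_j)$. Hence each of $x_{r+1},\dots,x_n$ independently ranges over the $n$ solutions of $f=c$. By the choice of $c$, none of these points is a pole of $F$. The intersection therefore consists of exactly $n^r$ points.

It follows that

$$\tfrac n2\log_2n\le L(\nabla F)\le3L(F)\le18MW^2n,$$

which is the claimed bound. ∎
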